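# The Complexity of Verifying Quantum Circuits against Acyclic Level-Synchronized Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-synchronized tree automata (LSTAs) serve as pre- and postconditions for quantum circuits. Inclusion of acyclic LSTAs is $\Pi_2^{\mathsf P}$-complete, but inclusion is only the last step of verification. We study the whole problem, for acyclic LSTAs with amplitudes in $\mathbb Q(e^{\mathrm i\pi/4})$ and a standard library of gates and measurement projections. Despite its quantifier alternation, verification reduces to the counting class $\mathsf{C_=P}$, and hence to exact circuit equivalence, by a randomized reduction with one-sided error. It is $\mathsf{C_=P}$-hard already with one layer of Hadamard gates. When nonzero outputs are compared up to a scalar, we identify a class for which the problem is complete under deterministic reductions, and we classify all subsets of the library. Verification is then $\Pi_2^{\mathsf P}$-complete for Hadamard-free, non-entangling, and unitary Clifford subsets, and $\mathsf{C_=P}$-hard for all others.

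## 1 Introduction

A specification of a quantum circuit $C$ can be written as a triple $\{\mathcal A\}\,C\,\{\mathcal B\}$: every state described by $\mathcal A$ must be mapped to a state described by $\mathcal B$. In the AutoQ framework, $\mathcal A$ and $\mathcal B$ are *level-synchronized tree automata (LSTAs)* [1]. The verifier pushes $\mathcal A$ through the gates and finishes with a language-inclusion test. Extensions handle measurements by projecting without normalizing and comparing states up to a scalar [5,12].

Blondin, Khoumsi-Kasmi, Pérez, and Suilen [4] analyzed both steps of this algorithm. They showed that one gate can square the size of an LSTA, and that inclusion of acyclic LSTAs is $\Pi_2^{\mathsf P}$-complete. A verifier, however, need not construct the intermediate automata. We therefore ask: *how hard is it to decide the triple itself, and for which gates is it no harder than inclusion?*

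There are two sources of difficulty. One is alternation: for every run of $\mathcal A$, some run of $\mathcal B$ must match it. The other is interference: testing one match involves sums of exponentially many terms. Read literally, the definition puts two quantifiers in front of a counting test, which gives the upper bound $\mathsf{coNP}^{\mathsf{NP}^{\mathsf{PP}}}$. We show that the two difficulties do not compound.

Interference alone is better understood. Tanaka [15] proved that exact equivalence of circuits with ancillas is complete for $\mathsf{coNQP}$, which equals $\mathsf{C_=P}$ [8]. Liu and Meng [13] give a dichotomy for computing exact circuit amplitudes. Mitosek [14] obtains $\mathsf{NP}^{\#\mathsf P}$-complete problems for ZH diagrams by putting one quantifier in front of an amplitude test. On the automata side, functional inclusion [2] avoids alternation by comparing runs with the same choices. We know of no earlier classification of the triple problem for acyclic LSTAs.

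**Contributions.** We use the gate library of Section 2.4 and amplitudes in $\mathbb Q(e^{\mathrm i\pi/4})$. *Exact* verification compares vectors literally. *Projective* verification compares them up to a scalar and ignores outcomes of probability zero.

1. Both problems reduce to $\mathsf{C_=P}$ by a randomized reduction that never validates a false triple. Both can also be decided in deterministic polynomial time with one $\#\mathsf P$ query (Theorem 10).
2. Projective verification is complete, under deterministic reductions, for a class $\mathsf{Gap}\Pi_2^{\mathsf P}$ that contains $\Pi_2^{\mathsf P}$ and $\mathsf{C_=P}$ (Theorems 5 and 11). Hardness uses projections.
3. Without projections, both problems are $\mathsf{C_=P}$-hard for one Hadamard layer between two Toffoli blocks. A single product state serves as both pre- and postcondition (Theorem 11).
4. Projective verification is $\Pi_2^{\mathsf P}$-complete for the Hadamard-free, the non-entangling, and the unitary Clifford subsets of the library. It is $\mathsf{C_=P}$-hard for every other subset (Theorem 16).

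Clifford circuits are thus no harder to verify projectively than the empty circuit, although they can produce exponentially large automata [4, Sect. 5.2] and their output amplitudes on LSTA inputs are $\#\mathsf P$-hard. For exact verification we obtain the same classification except in one case, which we leave open: Clifford subsets with both a Hadamard and an entangling gate.

## 2 Preliminaries

The bracket $[P]$ denotes the truth value, $0$ or $1$, of $P$. Reductions are deterministic, polynomial-time, and many-one unless stated otherwise.

### 2.1 Counting classes

A function is in $\mathsf{GapP}$ if it is a difference of two $\#\mathsf P$ functions. This class contains the polynomial-time integer functions and is closed under uniform sums of exponentially many terms and products of polynomially many factors [7]. The class $\mathsf{C_=P}$ consists of the zero sets of $\mathsf{GapP}$ functions.

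Fix $g\in\mathsf{GapP}$ and a polynomial $p$. From $w$ one can compute in polynomial time a Boolean circuit $h$ with

$$\sum_t(-1)^{h(z,t)}=2g(w,z)\qquad\text{for all }z\in\{0,1\}^{p(|w|)}.\tag{1}$$

To see this, write $g$ as a sum of terms in $\{-1,0,1\}$, and write twice each term as a sum of two signs. In particular, deciding whether a Boolean circuit is balanced is $\mathsf{C_=P}$-hard.

**Definition 1.** A language $L$ is in $\mathsf{Gap}\Pi_2^{\mathsf P}$ if there are $g\in\mathsf{GapP}$, $N\in\mathsf{NP}$, and a polynomial $p$ such that

$$w\in L\iff\forall z\in\{0,1\}^{p(|w|)}:\ \bigl(g(w,z)\ne0\implies(w,z)\in N\bigr).$$

Taking $g=1$ gives $\Pi_2^{\mathsf P}$, and taking $N=\emptyset$ gives $\mathsf{C_=P}$. The essential restriction is that $g$ does not depend on the existential witness for $N$.

### 2.2 Vectors and residuals

Put $\omega=e^{\mathrm i\pi/4}$ and $\mathbb F=\mathbb Q(\omega)$. An element of $\mathbb F$ is encoded by its rational coordinates in the basis $1,\omega,\omega^2,\omega^3$. An *$n$-qubit vector*, for $n\ge1$, is a map $f\colon\{0,1\}^n\to\mathbb F$, not necessarily normalized. We identify it with the perfect binary tree that has label $f(x)$ at leaf $x$.

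For $a\in\{0,1\}^i$, the *residual* $f_a$ is given by $f_a(b)=f(ab)$. Let $D_i(f)$ count the distinct residuals at depth $i$. The *width* of $f$ is $\max_iD_i(f)$, and we put $\nu(f)=\sum_{i=0}^nD_i(f)$. The *residual DAG* of $f$ has one node per residual, with edges from $f_a$ to $f_{a0}$ and $f_{a1}$. Ordering each level by the least prefixes reaching its nodes makes this encoding canonical.

A *matrix product form* of *bond* at most $m$ is an expression $f(x)=W_1^{x_1}\cdots W_n^{x_n}$ whose matrices have at most $m$ rows and columns [22]. A layered DAG of width $m$ is a special case. For two such forms and $2\times2$ matrices $E_i$, the value

$$\langle f|E_1\otimes\cdots\otimes E_n|f'\rangle=\prod_{i=1}^n\Bigl(\sum_{a,b\in\{0,1\}}E_i(a,b)\,\overline{W_i^{a}}\otimes W_i'^{\,b}\Bigr)\tag{2}$$

is computable in polynomial time.

### 2.3 Level-synchronized tree automata

We use LSTAs in layered form. Any LSTA can be restricted to $n$-qubit trees and put in this form in polynomial time, by recording the depth in each state [4]. We omit internal labels, which only name the qubits.

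**Definition 2.** An *$n$-qubit LSTA* has a state set $Q=Q_0\uplus\dots\uplus Q_n$ and initial states in $Q_0$. Its transitions have the forms

$$q\xrightarrow{K}(q_0,q_1)\quad(q\in Q_i,\ q_0,q_1\in Q_{i+1}),\qquad q\xrightarrow{K}a\quad(q\in Q_n,\ a\in\mathbb F),$$

where $K$ is an explicitly listed set of *choices*. No choice occurs on two transitions with the same source.

A *certificate* $c=(q,c_0,\dots,c_n)$ lists an initial state and one choice per depth. Starting from $q$, every state reached at depth $i$ takes its transition containing $c_i$. The certificate is *valid* if all these transitions exist, and they then generate a vector $\psi_c$. The language $\mathcal L(\mathcal A)$ consists of these vectors.

**Lemma 3 ([4, Sects. 3.1 and 5]).** *Validity of a certificate is decidable in polynomial time. For valid $c$, the vector $\psi_c$ has width at most $|Q|$, and its residual DAG is computable in polynomial time.*

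Indeed, the reached states form a layered DAG for $\psi_c$, and equal residuals can be merged bottom-up.

### 2.4 Circuits and triples

Our library is

$$\mathbb G=\{X,Y,Z,S,T,H,\mathrm{SWAP},\mathrm{CX},\mathrm{CZ},\mathrm{CS},\mathrm{CT},\mathrm{CCX},\mathrm{CCZ},M_0,M_1\}.$$

The unitary gates have their usual meaning, with $T=\operatorname{diag}(1,\omega)$, $S=T^2$, and one control for each prefix $\mathrm C$. The *projection* $M_b=|b\rangle\langle b|$ selects measurement outcome $b$. We distinguish three subsets:

$$\begin{aligned}
\mathrm{Mon}&=\mathbb G\setminus\{H\},\\
\mathrm{Loc}&=\{X,Y,Z,S,T,H,\mathrm{SWAP},M_0,M_1\},\\
\mathrm{Cl}&=\{X,Y,Z,S,H,\mathrm{SWAP},\mathrm{CX},\mathrm{CZ}\}.
\end{aligned}$$

A *circuit* $C=G_\ell\cdots G_1$ applies gates to arbitrary qubits. Its output amplitudes are the path sums

$$(C\psi)(x_\ell)=\sum_{x_0,\dots,x_{\ell-1}\in\{0,1\}^n}G_\ell(x_\ell,x_{\ell-1})\cdots G_1(x_1,x_0)\,\psi(x_0).\tag{3}$$

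For $\psi\in\mathcal L(\mathcal A)$, these amplitudes have polynomial bit length.

**Definition 4.** Let $\mathcal G\subseteq\mathbb G$. A *triple* consists of $n$-qubit LSTAs $\mathcal A,\mathcal B$ and an $n$-qubit circuit $C$ over $\mathcal G$.

- $\mathrm{Exact}(\mathcal G)$ asks whether $C\psi\in\mathcal L(\mathcal B)$ for all $\psi\in\mathcal L(\mathcal A)$.
- $\mathrm{Proj}(\mathcal G)$ asks whether, for all $\psi\in\mathcal L(\mathcal A)$, the vector $C\psi$ is zero or a scalar multiple of a member of $\mathcal L(\mathcal B)$.

For unitary circuits and normalized specifications, $\mathrm{Proj}$ is verification up to global phase.

## 3 Separating alternation from interference

**Theorem 5.** *$\mathrm{Exact}(\mathbb G)$ and $\mathrm{Proj}(\mathbb G)$ belong to $\mathsf{Gap}\Pi_2^{\mathsf P}$.*

Since each input has only one output, we would like to say that every small DAG $\varphi$ equal to the output is accepted by $\mathcal B$. Definition 1 then calls for a counting function that is *nonzero* exactly when the output equals $\varphi$. The obvious candidate, the squared distance, has the opposite zero pattern. We construct a suitable function on vectors of small width with few amplitudes, and show that it also detects when the output leaves this family.

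Fix $n,m\ge1$ and a finite nonempty set $R\subseteq\mathbb F$. Let $\mathcal D$ be the set of $n$-qubit vectors of width at most $m$ with values in $R$, encoded by their canonical residual DAGs. These encodings can be recognized in polynomial time.

### 3.1 Samples

The first lemma adapts the characteristic samples of automata learning [3,9] to residual DAGs.

**Lemma 6.** *Given $\varphi\in\mathcal D$, one can compute in polynomial time a set $X_\varphi$ of at most $3nm^3$ addresses with the following property. If a vector $f$ agrees with $\varphi$ on $X_\varphi$, then $f=\varphi$ or $\nu(f)>\nu(\varphi)$.*

*Proof.* Let $U_i\subseteq\{0,1\}^i$ contain the least prefix of each residual of $\varphi$ at depth $i$. Let $V_i\subseteq\{0,1\}^{n-i}$ contain $0^{n-i}$ and, for each pair of distinct residuals at that depth, the least suffix on which they differ. Both sets can be read off the DAG, and $|U_i|\le m$ and $|V_i|\le m^2$. Put

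$$X_\varphi=\bigcup_{i=1}^n\bigl(U_i\cup U_{i-1}\{0,1\}\bigr)V_i .$$

Suppose that $f$ agrees with $\varphi$ on $X_\varphi$ and that $\nu(f)\le\nu(\varphi)$. The residuals $f_u$ with $u\in U_i$ differ pairwise on $V_i$, so $D_i(f)\ge D_i(\varphi)$ for every $i$. All these inequalities must be equalities. Hence the $f_u$ with $u\in U_i$ are all the residuals of $f$ at depth $i$.

We show by induction that every $a\in\{0,1\}^i$ has some $u\in U_i$ with $f_a=f_u$ and $\varphi_a=\varphi_u$. This is clear for $i=0$. Given such $a,u$ and a bit $b$, choose $u',u''\in U_{i+1}$ with $f_{ub}=f_{u'}$ and $\varphi_{ub}=\varphi_{u''}$. On $V_{i+1}$ we have

$$\varphi_{u'}=f_{u'}=f_{ub}=\varphi_{ub}=\varphi_{u''}.$$

Thus $u'=u''$, and this prefix serves for $ab$.

For $i=n$, the claim gives $f(a)=f(u)=\varphi(u)=\varphi(a)$, because $U_n\subseteq X_\varphi$. ∎

*Example 7.* The sample of the two-qubit zero vector is $\{00,01,10\}$. The vector $|11\rangle$ agrees with it there, but has five residuals rather than three.

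### 3.2 Indicator polynomials

A sample need not identify its vector, but every false match is strictly larger. We can therefore cancel false matches by inclusion–exclusion of polynomial depth, as in the chain formula for a Möbius function.

For $\varphi,\chi\in\mathcal D$, write $\varphi\to\chi$ if $\chi\ne\varphi$ and $\chi$ agrees with $\varphi$ on $X_\varphi$. This relation is decidable in polynomial time. By Lemma 6, its chains have fewer than $(n+1)m$ steps. Regard the values $f(x)$ as variables and define

$$e_\varphi(f)=\prod_{x\in X_\varphi}\ \prod_{a\in R\setminus\{\varphi(x)\}}\frac{f(x)-a}{\varphi(x)-a},
\qquad
\delta_\varphi(f)=\sum_{r\ge0}\ \sum_{\varphi=\varphi_0\to\dots\to\varphi_r}(-1)^r\,e_{\varphi_r}(f).\tag{4}$$

**Lemma 8.** *For all $\varphi,\chi\in\mathcal D$, we have $\delta_\varphi(\chi)=[\varphi=\chi]$.*

*Proof.* Since $\chi$ takes values in $R$, the number $e_{\varphi'}(\chi)$ is $1$ if $\chi$ agrees with $\varphi'$ on $X_{\varphi'}$, and $0$ otherwise. Thus $e_{\varphi'}(\chi)=[\varphi'=\chi]+[\varphi'\to\chi]$. Let $N_r$ count the chains of $r$ steps from $\varphi$ to $\chi$. Then

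$$\delta_\varphi(\chi)=\sum_{r\ge0}(-1)^r(N_r+N_{r+1})=N_0=[\varphi=\chi].\qquad∎$$

The next lemma makes no assumption on the width or values of $f$.

**Lemma 9.** *Let $L\subseteq\mathcal D$. A vector $f$ belongs to $L$ if and only if*

1. *$\sum_{\varphi\in\mathcal D}\delta_\varphi(f)-1=0$,*
2. *$\delta_\varphi(f)\,(f(x)-\varphi(x))=0$ for all $\varphi\in\mathcal D$ and all $x$, and*
3. *$\delta_\varphi(f)=0$ for all $\varphi\in\mathcal D\setminus L$.*

*Proof.* If $f\in L$, all three conditions follow from Lemma 8. Conversely, the first condition gives some $\varphi$ with $\delta_\varphi(f)\ne0$. The second forces $f=\varphi$, and the third forces $\varphi\in L$. ∎

*Proof (of Theorem 5).* Let $m=\max\{1,|Q_{\mathcal B}|\}$, and let $\Sigma$ be the set of nonzero leaf labels of $\mathcal B$. For exact verification, take $R=\Sigma\cup\{0\}$ and $L=\mathcal L(\mathcal B)$. For projective verification, take

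$$R=\{a/b:a,b\in\Sigma\}\cup\{0\},\qquad L=\{\varphi/b:\varphi\in\mathcal L(\mathcal B),\ b\in\Sigma\}.$$

By Lemma 3, $L\subseteq\mathcal D$ in both cases. Membership of an encoded vector in $L$ is in $\mathsf{NP}$: guess a certificate of $\mathcal B$, and $b$ if needed, and compare DAGs.

In the projective case, suppose $f(y)\ne0$. Then $f$ is a multiple of a member of $\mathcal L(\mathcal B)$ exactly when $f/f(y)\in L$. The forward direction holds because $f=\lambda\varphi$ implies $f/f(y)=\varphi/\varphi(y)$, and the converse is immediate.

*Tests.* Let $p_\tau$ range over the left-hand sides in Lemma 9, where the third kind now includes every $\varphi\in\mathcal D$. The indices $\tau$ have polynomial length. Call $\tau$ *exempt* if it is of the third kind and its vector lies in $L$. Exemption is an $\mathsf{NP}$ property, and $f\in L$ exactly when every $\tau$ with $p_\tau(f)\ne0$ is exempt.

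By (4), each $p_\tau$ is a sum of constant multiples of products of factors $f(x)-a$ with $a\in R$. Each product has fewer than $d=3nm^3|R|+2$ factors. For an address $y$, define $p_{\tau,y}$ by replacing each factor with $f(x)-af(y)$ and padding each product to degree $d$ with factors $f(y)$. Then

$$p_{\tau,y}(f)=\begin{cases}f(y)^d\,p_\tau\bigl(f/f(y)\bigr)&\text{if }f(y)\ne0,\\0&\text{otherwise.}\end{cases}$$

For $z=(c,\tau,y)$ with $c$ a valid certificate of $\mathcal A$, put $v(z)=p_\tau(C\psi_c)$ in the exact case and $v(z)=p_{\tau,y}(C\psi_c)$ in the projective case. Put $v(z)=0$ on all other strings. The triple holds exactly when $\tau$ is exempt for every $z$ with $v(z)\ne0$.

*Counting.* It remains to replace $v$ by a $\mathsf{GapP}$ function. Substitute (3) for each amplitude and expand. Apart from the summand $-1$ of the first test, which is expanded likewise, a term is specified by a chain, one summand from each linear factor, and one path for each selected amplitude. This description has polynomial length and can be checked in polynomial time.

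Each term is a polynomial-time computable signed product of at most $k$ numbers, for a polynomial bound $k$. These numbers come from a list of polynomial size: gate entries, leaf labels of $\mathcal A$, elements of $R$, and inverses of differences of distinct elements of $R$.

Let $\Lambda$ be the product of the denominators of all coordinates in this list. Multiplying any term by $\Lambda^k$ gives an element of $\mathbb Z[\omega]$. Hence the four coordinates of $\Lambda^kv(z)$ are $\mathsf{GapP}$ functions of the triple and $z$. The sum of their squares is in $\mathsf{GapP}$ and vanishes exactly when $v(z)$ does. ∎

### 3.3 Removing the alternation

The existential quantifier now ranges over a classical predicate, so known counting techniques can absorb it. The first part below follows the method of Toda and Ogiwara [17].

**Theorem 10.** *Let $L$ be $\mathrm{Exact}(\mathbb G)$ or $\mathrm{Proj}(\mathbb G)$.*

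1. *There is a randomized polynomial-time reduction from $L$ to a language in $\mathsf{C_=P}$. It always maps false triples to negative instances, and maps a true triple $w$ to a positive instance with probability at least $1-2^{-|w|}$.*
2. *$L$ is decidable in deterministic polynomial time with one $\#\mathsf P$ query.*
3. *$L\in\mathsf{C_=P}$ if and only if $\mathsf{NP}\subseteq\mathsf{C_=P}$.*

*Proof.* Take $g,N,p$ as in Definition 1.

(1) The isolation theorem of Valiant and Vazirani [20] gives a function $s\in\#\mathsf P$ and a polynomial $q$ with the following properties, for a random string $\rho$ of polynomial length. If $(w,z)\notin N$, then $s(w,z,\rho)=0$ always. If $(w,z)\in N$, then $s(w,z,\rho)=1$ with probability at least $1/q(|w|)$.

Draw $k=q(|w|)\,(p(|w|)+|w|)$ independent strings $\rho_j$ and ask whether the $\mathsf{GapP}$ value

$$\sum_z\Bigl(g(w,z)\prod_{j=1}^k\bigl(1-s(w,z,\rho_j)\bigr)\Bigr)^2$$

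is zero. If $w\notin L$, a violating $z$ always contributes a positive term. If $w\in L$, each term is nonzero with probability at most $2^{-p(|w|)-|w|}$. A union bound over $z$ gives the claim.

(2) The sum $\sum_z g(w,z)^2\,[(w,z)\notin N]$ vanishes exactly on $L$. It is a difference $a-b$ of two $\#\mathsf P^{\mathsf{NP}}$ functions. Both can be recovered from the single $\#\mathsf P^{\mathsf{NP}}$ function $a+2^jb$, for a sufficiently large polynomial $j$. By Toda and Watanabe [18], every $\#\mathsf P^{\mathsf{PH}}$ function is computable in polynomial time with one $\#\mathsf P$ query.

(3) If $N$ is the zero set of $g'\in\mathsf{GapP}$, then $L$ is the zero set of $\sum_z(gg')^2$. Conversely, $L$ is $\mathsf{NP}$-hard by Theorem 11(1) below. ∎

## 4 Lower bounds

**Theorem 11.**

1. *$\mathrm{Exact}(\emptyset)$ and $\mathrm{Proj}(\emptyset)$ are $\Pi_2^{\mathsf P}$-hard.*
2. *Both problems are $\mathsf{C_=P}$-hard for circuits consisting of one layer of Hadamard gates between two blocks of $\mathrm{CCX}$ gates. This holds when $\mathcal A=\mathcal B$ accepts a single normalized product state.*
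3. *For $\mathcal G=\{H,\mathrm{CX},M_0\}$, the problem $\mathrm{Proj}(\mathcal G)$ is $\mathsf{Gap}\Pi_2^{\mathsf P}$-hard and $\mathrm{Exact}(\mathcal G)$ is $\mathsf{C_=P}$-hard.*

### 4.1 Encoding NP sets by basis states

Part (1) is essentially the inclusion lower bound of [4, Sect. 3]. That construction exposes assignments through internal labels. We need a variant that exposes them through amplitudes.

**Lemma 12.** *Let $\theta(z,u)$ be a CNF formula with $k\ge1$ clauses, where $z$ has $p$ bits and $u$ has $s$ bits. Put $d=\lceil\log_2(k+1)\rceil$. One can construct in polynomial time an LSTA $\mathcal S_\theta$ with*

$$\mathcal L(\mathcal S_\theta)=\bigl\{\,|0^d\,z\,0^s\rangle:\exists u\ \theta(z,u)\,\bigr\}.$$

*Proof.* The first $d$ levels route to $2^d$ distinct states. On each of the next $p+s$ levels, the common choice $b\in\{0,1\}$ is the value of the next variable.

Assign a clause to each branch other than $0^d$, using every clause at least once. Such a branch records whether its clause is satisfied so far and passes the same state to both children. It has a leaf transition, labeled $0$, only if the clause is satisfied.

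Branch $0^d$ has a *live* and a *dead* state on each level, and starts live. On a $z$-level with choice $b$, the live state makes child $b$ live and the other child dead. On a $u$-level it makes child $0$ live and child $1$ dead under both choices. Dead states have dead children under both choices. Live leaves have label $1$, and dead leaves have label $0$.

Routing and leaf transitions use choice $0$. Valid certificates then correspond to satisfying assignments $(z,u)$ and generate the stated vectors. ∎

*Proof (of Theorem 11(1)).* Let $\theta'$ be a tautology with the same variables and number of clauses as $\theta$. Then $\forall z\,\exists u\ \theta(z,u)$ holds exactly when $\mathcal L(\mathcal S_{\theta'})\subseteq\mathcal L(\mathcal S_\theta)$. Distinct basis vectors are not proportional, so the reduction serves for both problems. ∎

### 4.2 One Hadamard layer

One amplitude of a Hadamard layer easily encodes a counting problem. For verification, the vanishing of one count must make *all* amplitudes predictable. Dillon's partial-spread construction of bent functions [6] has this property.

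*Proof (of Theorem 11(2)).* Let $h$ be a Boolean circuit with $r$ inputs, and put $\gamma=\sum_t(-1)^{h(t)}$. We reduce from testing $\gamma=0$. After adding unused inputs, we may assume $r=2\cdot3^j$. The polynomial $\xi^r+\xi^{r/2}+1$ is then irreducible over $\mathrm{GF}(2)$ [21], and we use it to identify $\{0,1\}^r$ with $\mathrm{GF}(2^r)$.

Consider the following $2^r+1$ subspaces of $\mathrm{GF}(2)^{2r}$:

$$L_t=\{(x,tx):x\in\mathrm{GF}(2^r)\}\quad(t\in\mathrm{GF}(2^r)),\qquad L_\infty=\{(0,y):y\in\mathrm{GF}(2^r)\}.$$

They have dimension $r$ and are pairwise complementary. The same therefore holds for their orthogonal complements under the standard dot product. Since $(2^r+1)(2^r-1)=2^{2r}-1$, each nonzero vector lies in exactly one $L_t$ and exactly one $L_t^\perp$. Both indices can be found by Gaussian elimination: for finite $t$, the membership conditions are affine in the bits of $t$, and the index is $\infty$ if there is no solution.

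Set $h(\infty)=0$, write $\mathbf 1_V$ for the indicator vector of a set $V$, and write $\mathbf 1$ for the all-ones vector. With sums that include $t=\infty$, define

$$\alpha=\sum_t(-1)^{h(t)}\mathbf 1_{L_t}-\gamma\mathbf 1_{\{0\}},\qquad
\beta=\sum_t(-1)^{h(t)}\mathbf 1_{L_t^\perp}-\gamma\mathbf 1_{\{0\}}.$$

We have $\alpha(0)=\beta(0)=(\gamma+1)-\gamma=1$. At any other address, exactly one summand is nonzero. Thus $\alpha$ and $\beta$ take values $\pm1$ and are computable in polynomial time without knowing $\gamma$.

The transform $H^{\otimes2r}$ maps $\mathbf 1_{L_t}$ to $\mathbf 1_{L_t^\perp}$ and $\mathbf 1_{\{0\}}$ to $2^{-r}\mathbf 1$. Hence $H^{\otimes2r}\alpha=\beta+\gamma(\mathbf 1_{\{0\}}-2^{-r}\mathbf 1)$, and

$$\operatorname{diag}(\beta)\,H^{\otimes2r}\operatorname{diag}(\alpha)\,\mathbf 1=\mathbf 1+\gamma\bigl(\mathbf 1_{\{0\}}-2^{-r}\beta\bigr).\tag{5}$$

If $\gamma=0$, this vector is $\mathbf 1$. Otherwise, its entry at $0$ differs by $\gamma$ from its entries on $L_\infty^\perp\setminus\{0\}$, so it is neither zero nor a multiple of $\mathbf 1$.

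Each diagonal operator can be implemented by $\mathrm{CCX}$ gates. Evaluate a NAND circuit for its sign on ancillas initialized to $|1\rangle$, add the result to a qubit in state $|-\rangle$, and undo the evaluation. One further $|1\rangle$ ancilla supplies any missing control. Let $\mathcal A=\mathcal B$ accept only $|+\rangle^{\otimes2r}|1\cdots1\rangle|-\rangle$, which has width at most three. By (5), the triple holds in either sense exactly when $\gamma=0$. ∎

### 4.3 Projections

*Proof (of Theorem 11(3)).* Take $g,N,p$ as in Definition 1 and an input $w$. Construct a CNF formula $\theta$ such that $(w,z)\in N$ exactly when $\exists u\ \theta(z,u)$, and let $d,s$ be as in Lemma 12. Construct also a circuit $h(z,t)$ satisfying (1), with $r$ bits in $t$ and $\ell$ NAND gates.

The vector $\eta=|001\rangle+|011\rangle+|101\rangle+|110\rangle$ lists the truth table of NAND. Let $\mathcal A$ accept the vectors

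$$\psi_z=|0^d\,z\,0^s\rangle\otimes(|0\rangle+|1\rangle)^{\otimes r}\otimes\eta^{\otimes\ell}\otimes(|0\rangle-|1\rangle)$$

for all $z$. A constant number of states per level suffices: the choices spell $z$, and the remaining factors are fixed.

Call a qubit a *source* if it holds a bit of $z$, a bit of $t$, or the output of a NAND gate. Call it a *sink* if it holds an input of a NAND gate or is the last qubit. The wiring of $h$ assigns a source to each sink, with the output of $h$ assigned to the last qubit.

The circuit $C$ has two stages. First, for each sink, it applies $\mathrm{CX}$ from the source to the sink and then $M_0$ to the sink. This deletes the basis terms in which the two disagree and resets the sink to $0$. One term survives for each $t$, with coefficient $(-1)^{h(z,t)}$.

Second, it applies $H$ and then $M_0$ to each of the $r+\ell$ sources outside $z$. Since $M_0H|b\rangle=|0\rangle/\sqrt2$ for both bits $b$, we obtain

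$$C\psi_z=2^{1-(r+\ell)/2}\,g(w,z)\,|0^d\,z\,0\cdots0\rangle.\tag{6}$$

Let $\mathcal B=\mathcal S_\theta$, after adding unused variables to $u$ so that the qubit counts agree. By (6), the triple holds projectively exactly when $g(w,z)\ne0$ implies $(w,z)\in N$ for all $z$.

For exact verification, let $\mathcal B$ accept only the zero vector. The triple then says that $g(w,z)=0$ for all $z$, which is $\mathsf{C_=P}$-hard. ∎

No gate in this construction touches a qubit after its projection. Deleting the projections therefore leaves a unitary Clifford circuit whose amplitude at $0^dz0\cdots0$ is still the coefficient in (6). So single amplitudes of Clifford circuits on inputs of constant width are $\#\mathsf P$-hard. Related hardness for product inputs is due to Jozsa and Van den Nest [11].

The construction also shows that our convention on zero outputs matters.

**Corollary 13.** *If zero outputs count as violations, projective verification over $\mathbb G$ is $\mathsf{coNP}^{\mathsf{PP}}$-complete.*

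*Proof.* A triple now fails if it fails in the original sense or if some valid $c$ has $C\psi_c=0$. The first condition is in $\mathsf P^{\mathsf{PP}}$ by Theorem 10. The second is in $\mathsf{NP}^{\mathsf{PP}}$: guess $c$ and use (3) to sum the squared coordinates of all amplitudes.

For hardness, Torán [19] showed that every language in $\mathsf{NP}^{\mathsf{PP}}$ has the form $\{w:\exists z\ g(w,z)=0\}$, with $g\in\mathsf{GapP}$ and $z$ of polynomial length. Apply the preceding construction with a tautology $\theta$. By (6), the triple holds exactly when $g(w,z)\ne0$ for all $z$. ∎

## 5 Circuits that cost no more than inclusion

**Theorem 14.** *Fix a constant $\kappa$, and let $|w|$ be the length of the triple. Projective verification is in $\Pi_2^{\mathsf P}$ for each of the following classes:*

1. *circuits with at most $\kappa\log_2|w|$ Hadamard gates;*
2. *circuits over $\mathrm{Loc}$;*
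3. *circuits with at most $\kappa\log_2|w|$ gates outside $\mathrm{Cl}$.*

*For the first two classes, exact verification is also in $\Pi_2^{\mathsf P}$.*

### 5.1 Counterexamples from expectation values

In the third class, amplitudes are hard to compute, so we work with expectation values. Let $\mathcal E$ be a fixed basis of the $2\times2$ matrices over $\mathbb F$. For a vector $f$ and $E\in\mathcal E^n$, put

$$F_f(E)=\langle f|E_1\otimes\cdots\otimes E_n|f\rangle .$$

**Lemma 15.** *Suppose that, on some class of triples, $F_{C\psi_c}(E)$ is computable in polynomial time from the triple, $c$, and $E$. Then projective verification on this class is in $\Pi_2^{\mathsf P}$. If instead the amplitudes of $C\psi_c$ are computable in polynomial time, both verification problems are in $\Pi_2^{\mathsf P}$.*

*Proof.* The *$i$th unfolding* of a function of $n$ arguments is the matrix whose rows are indexed by the first $i$ arguments and whose columns are indexed by the others. Let $A$ be the $i$th unfolding of $f$, and let $r_i(f)$ be its rank. Its rows are residuals, so $r_i(f)\le D_i(f)$.

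If $\mathcal E$ consists of the matrix units, the $i$th unfolding of $F_f$ is $\overline A\otimes A$. Changing $\mathcal E$ multiplies this unfolding on both sides by invertible matrices. Its rank is therefore always $r_i(f)^2$. Also, $F_f$ is an injective linear image of $|f\rangle\langle f|$. Hence two nonzero vectors $f,\chi$ are proportional exactly when $F_f,F_\chi$ are.

Let $m=\max\{1,|Q_{\mathcal B}|\}$. We claim that the triple fails projectively exactly when some valid certificate $c$ of $\mathcal A$, with $f=C\psi_c$, satisfies one of the following conditions.

**(a)** Some unfolding of $F_f$ has a nonsingular submatrix of order $m^2+1$.

**(b)** There are a matrix product form $\chi$, of bond at most $m$ and polynomial bit length, and $E^0\in\mathcal E^n$ such that

- $F_f(E^0)\ne0$ and $F_\chi(E^0)\ne0$;
- $F_f(E)\,F_\chi(E^0)=F_\chi(E)\,F_f(E^0)$ for all $E\in\mathcal E^n$;
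- $\chi$ is not a multiple of any $\varphi\in\mathcal L(\mathcal B)$.

Under (a), some $r_i(f)$ exceeds $m$. Thus $f$ is nonzero and, by Lemma 3, is not a multiple of an accepted vector. Under (b), $f$ and $\chi$ are nonzero and proportional, so $f$ is again a counterexample.

Conversely, let $f\ne0$ be a counterexample for which (a) fails. Then $r_i(f)\le m$ for all $i$. At each depth $i<n$, choose residuals that form a basis of the span of all residuals at that depth. At depth $0$ this basis is $f$ itself, and at depth $n$ we use the scalar $1$.

For each chosen residual $f_u$ at depth $i$, let the corresponding row of $W_{i+1}^b$ list the coordinates of $f_{ub}$ in the next basis. Then $f(x)=W_1^{x_1}\cdots W_n^{x_n}$. By Cramer's rule, each entry is an amplitude of $f$ or a ratio of determinants of order at most $m$ in such amplitudes. The entries thus have polynomial bit length, and (b) holds with $\chi=f$. This proves the claim.

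Condition (a) is in $\mathsf{NP}$. In (b), we guess $\chi$ and $E^0$, and then quantify universally over $E$ and the certificates of $\mathcal B$. The remaining tests take polynomial time by (2). In particular, $\chi\ne0$ is a multiple of $\varphi$ exactly when

$$\langle\varphi|\varphi\rangle\ne0\quad\text{and}\quad|\langle\varphi|\chi\rangle|^2=\langle\varphi|\varphi\rangle\langle\chi|\chi\rangle.$$

Failure of the triple is therefore in $\Sigma_2^{\mathsf P}$.

Finally, suppose that amplitudes are computable. For the matrix units, the values of $F_f$ are the products $\overline{f(x)}f(y)$, so the first part applies. For exact verification, keep (a) and replace the three requirements in (b) by two: $f(x)=\chi(x)$ for all $x$, and $\|\chi-\varphi\|^2\ne0$ for all $\varphi\in\mathcal L(\mathcal B)$. The same argument works, since the zero vector has a matrix product form of bond one. ∎

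*Proof (of Theorem 14).* We check the hypotheses of Lemma 15.

(1) Every library gate other than $H$ has at most one nonzero entry per row. With $k$ Hadamard gates, tracing (3) backward from an output address gives at most $2^k$ nonzero paths. Amplitudes are thus computable in polynomial time.

(2) One-qubit matrices and swaps preserve products of one-qubit row vectors. Hence $\langle x|C$ is such a product, and (2) computes $\langle x|C|\psi_c\rangle$.

(3) Take $\mathcal E=\{I,X,Y,Z\}$ and propagate the observable backward, as in the Heisenberg treatment of Clifford circuits [10,16]. For a Pauli string $P$ and $G\in\mathrm{Cl}$, the operator $G^\dagger PG$ is a signed Pauli string. Any other library gate acts on at most three qubits, so $G^\dagger PG$ is a linear combination of at most $64$ Pauli strings.

With $k$ gates outside $\mathrm{Cl}$, we can therefore write $C^\dagger PC$ as a combination of at most $64^k$ Pauli strings. The expectation of each in $\psi_c$ is given by (2), and $64^k\le|w|^{6\kappa}$. ∎

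### 5.2 Classification of the library

**Theorem 16.** *Let $\mathcal G\subseteq\mathbb G$.*

1. *If $\mathcal G$ is contained in $\mathrm{Mon}$, $\mathrm{Loc}$, or $\mathrm{Cl}$, then $\mathrm{Proj}(\mathcal G)$ is $\Pi_2^{\mathsf P}$-complete. In the first two cases, so is $\mathrm{Exact}(\mathcal G)$.*
2. *Otherwise, both problems are $\mathsf{C_=P}$-hard and reduce to $\mathsf{C_=P}$ by a randomized reduction with one-sided error. If such a set $\mathcal G$ contains a projection, then $\mathrm{Proj}(\mathcal G)$ is $\mathsf{Gap}\Pi_2^{\mathsf P}$-complete.*

*Proof.* Part (1) follows from Theorems 11(1) and 14. The upper bounds in part (2) are Theorems 5 and 10.

For hardness, $\mathcal G$ contains $H$, a controlled gate, and an element outside $\mathrm{Cl}$. Append an ancilla $|1\rangle$ to the pre- and postcondition, which adds one level to each LSTA.

Conjugating the target by $H$ interchanges $\mathrm{CX}$ with $\mathrm{CZ}$, and $\mathrm{CCX}$ with $\mathrm{CCZ}$. Moreover, $\mathrm{CZ}=(\mathrm{CS})^2=(\mathrm{CT})^4$, and $\mathrm{CCZ}$ acts as $\mathrm{CZ}$ when one control is the ancilla. Thus $\mathcal G$ implements $\mathrm{CX}$, and hence $X$ by using the ancilla as control.

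If $\mathcal G$ contains a projection, it implements $M_0$, since $M_0=XM_1X$. Theorem 11(3) then applies.

Otherwise, $\mathcal G$ contains one of $T$, $\mathrm{CS}$, $\mathrm{CT}$, $\mathrm{CCX}$, and $\mathrm{CCZ}$. For bits $a,b,c$, we have

$$\omega^{a+b-(a\oplus b)}=\mathrm i^{ab},\qquad \mathrm i^{ac+bc-(a\oplus b)c}=(-1)^{abc}.$$

Use $\mathrm{CX}$ to compute and uncompute $a\oplus b$. The first identity builds $\mathrm{CS}$ from $T$ and $T^{-1}=T^7$. The second builds $\mathrm{CCZ}$ from $\mathrm{CS}$ and $(\mathrm{CS})^{-1}=(\mathrm{CS})^3$. Together with $\mathrm{CS}=(\mathrm{CT})^2$, this implements $\mathrm{CCX}$ in every case, with no global phase. Theorem 11(2) applies. ∎

## 6 Discussion and future work

The size of intermediate automata does not determine the cost of verification. Projective verification of Clifford circuits admits polynomial-size $\forall\exists$ Boolean encodings, however large those automata become. For the full library, one query to an exact model counter suffices. The reductions have large polynomial overhead, and we make no claim about their practical performance.

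Blondin et al. [4, Sect. 6] propose handling monomial blocks separately from the remaining gates. Our bounds indicate how far this separation can go. Arbitrary monomial blocks from the library, interleaved with logarithmically many Hadamard gates, keep verification in $\Pi_2^{\mathsf P}$. One full layer of Hadamard gates already makes it $\mathsf{C_=P}$-hard.

**Open questions.** Is $\mathrm{Exact}(\mathrm{Cl})$ in $\Pi_2^{\mathsf P}$? Expectation values do not detect global phase, so we know only that it is $\Pi_2^{\mathsf P}$-hard and lies in $\mathsf{Gap}\Pi_2^{\mathsf P}$. The missing step is to find $\lambda$ from a Clifford circuit $C$ and residual DAGs $\psi,\varphi$ promised to satisfy $C\psi=\lambda\varphi$.

For the hard gate sets, we determine the complexity of exact verification, and of projective verification without projections, only up to randomized reductions. Placing these problems in $\mathsf{C_=P}$ would prove $\mathsf{NP}\subseteq\mathsf{C_=P}$. Are they complete for a natural class under deterministic reductions?
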